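# Learning Principal Directions: Two Squared Errors Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Oh and Choi showed that a positive combination of $n$ nested squared errors, the integrated-squared-error (ISE), is minimized exactly at the first $n$ principal directions. We extend their theorem to sums of squared errors with arbitrary diagonal masks, and use the extension to determine how many terms are needed. For every data matrix whose $n$ leading eigenvalues are distinct and positive, the minimum is **two** with real masks and **$\lceil\log_2n\rceil+1$** with 0/1 masks. For two terms we give a necessary and sufficient condition for the principal directions to be optimal, and we show that gradient flow finds them from almost every point of an explicit sublevel set. After a scaled identity block is appended to the data, one fixed choice of masks and coefficients works for all data.

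*Key words:* Dropout, Integrated-squared-error, Low-rank approximation, Nested dropout, PCA

## 1 Introduction

The squared error $\|X-AS\|^2$ of a linear model with $n$ factors determines the principal subspace of the data, but no basis of it. Ahn, Oh and Choi [1] removed this ambiguity by adding up the errors of the models that keep the first $1,2,\dots,n$ factors. The same construction now underlies nested dropout [12], joint nesting for operator SVD [13] and Matryoshka representations [7,14]. As far as we know, every exact-recovery theorem in this line of work uses one error per direction, $n$ in all.

In this paper we show that neither the nesting nor the number $n$ is essential. Our main theorem is a criterion for exact recovery with arbitrary masks, and it contains the theorem of [1] as a special case. We then obtain the following.

- Two squared errors with real masks recover all $n$ directions in order. One does not.
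- With 0/1 masks, as in [1], $\lceil\log_2n\rceil+1$ errors suffice and fewer do not. For $n=1024$, eleven terms replace 1024.
- On the raw data, these constructions use an upper bound on an eigenvalue ratio, but no information on eigenvalue gaps. On padded data they use only $\|X\|$.

Sec. 2 reviews the ISE and later work. Sec. 3 states the main theorem. Secs. 4 and 5 treat two terms and 0/1 masks, and Sec. 6 removes the dependence on the spectrum. Sec. 7 concludes, and the longer proofs are in the Appendix.

## 2 The ISE and Later Work

Let $X\in\mathbb R^{m\times N}$ and $C=XX^T$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $C$, and $\sigma_j=\sqrt{\lambda_j}$. An SVD always means a decomposition $X=\sum_j\sigma_j\varphi_j\xi_j^T$ in this order. We assume $2\le n\le m$ and, except in Sec. 6, $\lambda_n>0$. The matrix $A\in\mathbb R^{m\times n}$ has columns $a_j$, and $S\in\mathbb R^{n\times N}$ has rows $s_j^T$. Matrix norms and inner products are those of Frobenius.

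Let $I_i$ be the diagonal matrix with $i$ ones followed by $n-i$ zeros. The main theorem of [1] states that, for any $c_i>0$, the minimizers of

$$\mathcal J_{ISE}=\sum_{i=1}^n c_i\|X-AI_iS\|^2$$

have $a_j\parallel\varphi_j$ and $s_j\parallel\xi_j$. The reason is that all $n$ terms can be minimized at once.

Rippel et al. [12] gave an autoencoder version, and Ryu et al. [13] gave a version for compact operators. Oftadeh et al. [10] showed that all local minima are global when the coefficients are equal. Bao et al. [3] studied general coefficients and the conditioning of the Hessian. Matryoshka learning [7] usually keeps only $O(\log n)$ of the nested terms. As Talukder et al. [14] point out, this leaves rotations within blocks undetermined, and they restore all $n$ terms to obtain individual directions.

Directions can also be singled out by orthogonality constraints [4] or by non-uniform weight penalties [3]. Our question concerns unconstrained sums of reconstruction errors. Averaging over masks to obtain a quadratic regularizer, as we do below, is familiar from the analysis of independent dropout [5,9].

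## 3 Masked Integrated-Squared-Error

**Definition 1 (Masked ISE).** Let $D_i=\operatorname{diag}(d_{i1},\dots,d_{in})$, $i=1,\dots,p$, be real matrices, called *masks*. Let $c_i>0$ with $\sum_ic_i=1$, and assume that $\bar d_j=\sum_ic_id_{ij}\ne0$ for every $j$. The masked ISE with $p$ terms is

$$\mathcal J(A,S)=\sum_{i=1}^pc_i\|X-AD_iS\|^2. \tag{1}$$

Put $W_j=\bar d_j\,a_js_j^T$ and $K_{jk}=\sum_ic_id_{ij}d_{ik}/(\bar d_j\bar d_k)$. Expanding (1) gives

$$\mathcal J=\|X\|^2-2\sum_j\langle X,W_j\rangle+\sum_{j,k}K_{jk}\langle W_j,W_k\rangle. \tag{2}$$

The matrix $K-\mathbf 1\mathbf 1^T$ is the covariance of the normalized mask entries when $i$ is drawn with probability $c_i$. It is therefore positive semidefinite, of rank at most $p-1$.

**Definition 2 (Exactness).** The pair $(A,S)$ is a *principal pair* if $W_j=(\sigma_j/K_{jj})\,\varphi_j\xi_j^T$ for $j=1,\dots,n$ and some SVD of $X$. The error $\mathcal J$ is *exact* for $X$ if its minimizers are precisely the principal pairs.

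Once the directions are fixed, the scale $\sigma_j/K_{jj}$ is the optimal one. Exactness is thus the conclusion of the theorem of [1], with the scale made explicit. Every principal pair has the value

$$\mathcal J^*=\|X\|^2-\sum_{j\le n}\lambda_j/K_{jj}.$$

**Theorem 1 (Main Theorem).** *Suppose that $K_{11}<\dots<K_{nn}$ and*

$$K_{jk}=\nu_{\min(j,k)}+E_{jk},$$

*where $0<\nu_1\le\dots\le\nu_n$ and $E$ is positive semidefinite. Put $\ell_j=\lambda_j/\nu_j$ and $\omega_j=E_{jj}/K_{jj}$. Assume that*

**(a)** *$\ell_j\,\omega_j(1-\omega_j)$ is nondecreasing in $j$;*

**(b)** *$\sum_{j\le n}\ell_j\,\omega_j<\ell_n$.*

*Then $\mathcal J$ is exact for $X$.*

The proof is in Appendix A.

**Remarks**

- For the masks $I_i$ we have $K_{jk}=1/\bar d_{\min(j,k)}$. Taking $\nu_j=1/\bar d_j$ and $E=0$ makes (a) and (b) automatic, which gives the theorem of [1].
- The choice $\nu_j=1$ is available for all masks. Then $\ell_j=\lambda_j$ and $\omega_j=1-1/K_{jj}$. For 0/1 masks this is the total coefficient of the terms that omit factor $j$, so we call $\omega_j$ the *drop rate*. **From here on, outside Appendix A, we take $\nu_j=1$.**
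- Conditions (a) and (b) do not involve the off-diagonal entries of $E$. In particular $E$ may have rank one, which is why two terms suffice.
- If $\lambda_1>\dots>\lambda_n$, the hypothesis $K_{11}<\dots<K_{nn}$ is necessary. Otherwise, exchanging the directions of two factors and rescaling gives a non-principal pair with value at most $\mathcal J^*$. For $p=1$ all $K_{jj}$ equal $1$, so one term is never exact for such data.
- In general the terms of (1) are not minimized simultaneously, so the argument of [1] does not apply.

## 4 Two Squared Errors

### 4.1 Construction

Given $0\le\omega_1<\dots<\omega_n<1$, let $y_j=\sqrt{\omega_j/(1-\omega_j)}$ and $Y=\operatorname{diag}(y_j)$. Define

$$\mathcal J_{\pm}=\tfrac12\|X-A(I+Y)S\|^2+\tfrac12\|X-A(I-Y)S\|^2=\|X-AS\|^2+\|AYS\|^2. \tag{3}$$

Here $K=\mathbf 1\mathbf 1^T+yy^T$, so the drop rates are the given $\omega_j$.

**Corollary 1.** *Let $\rho\ge\max_{j<n}\lambda_j/\lambda_{j+1}$ and $\omega_j=\frac13(2\rho)^{j-n}$. Then $\mathcal J_\pm$ is exact for $X$.*

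*Proof.* The ratio of consecutive terms in (a) is at least $\rho^{-1}\cdot2\rho\cdot\frac23>1$. Since $\lambda_j\le\rho^{n-j}\lambda_n$, we also have $\sum_j\lambda_j\omega_j\le\frac13\lambda_n\sum_j2^{j-n}<\lambda_n$. ∎

### 4.2 Sharpness and Stationary Points

For two terms the conditions of Theorem 1 cannot be improved. They also control the stationary points in

$$\Omega=\Big\{(A,S):\ \mathcal J(A,S)<\sum_{j\ge n}\lambda_j\Big\},$$

the set where $\mathcal J$ is below the error of the best approximation of rank $n-1$.

**Theorem 2.** *Let $\mathcal J$ be any masked ISE with two terms and drop rates $\omega_1<\dots<\omega_n$.*

1. *Suppose $\lambda_{n-1}>\lambda_n$. The principal pairs minimize $\mathcal J$ if and only if (a) holds and $\sum_{j\le n}\lambda_j\omega_j\le\lambda_n$.*
2. *Suppose (a) and (b) hold. Every stationary point in $\Omega$ is a principal pair or has a negative Hessian eigenvalue. The gradient flow of $\mathcal J$ converges to a principal pair from almost every point of $\Omega$.*

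The proof is in Appendix B.

### 4.3 Algorithm Outline

The counterpart of the EM-ePCA algorithm of [1] for (3) is as follows, where $\odot$ is the Hadamard product.

**E-step:** $\quad S=(K\odot A^TA)^{-1}A^TX$

**M-step:** $\quad A=XS^T(K\odot SS^T)^{-1}$

Each step minimizes $\mathcal J_\pm$ in one argument. On $\Omega$ both $A$ and $S$ have rank $n$, so the inverses exist and the iterates stay in $\Omega$. The convergence statement of Theorem 2 concerns gradient flow and not this iteration.

## 5 Factor Selection Matrices

We now allow only 0/1 masks. Let $L=\lceil\log_2n\rceil$, and let $z_1(j),\dots,z_L(j)$ be the binary digits of $j-1$, most significant first. Define

$$D_0=I,\qquad D_l=\operatorname{diag}\big(1-z_l(1),\dots,1-z_l(n)\big),\quad l=1,\dots,L. \tag{4}$$

For $n=8$ the diagonals are $11111111$, $11110000$, $11001100$ and $10101010$.

**Theorem 3.**

1. *Let $\kappa\ge\lambda_1/\lambda_n$. If $c_0>2c_1$ and $c_l>4\kappa\,c_{l+1}$ for $1\le l<L$, then the masked ISE with the masks (4) is exact for $X$.*
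2. *If $\lambda_1>\dots>\lambda_n$, every masked ISE with 0/1 masks that is exact for $X$ has at least $L+1$ terms.*

The proof is in Appendix C. The coefficients in part 1 need not satisfy (a) or (b), and the proof uses the recursive structure of the masks instead.

## 6 Link with Isotropic Noise

Theorem 2 shows that no fixed two-term error works for all raw data with $n\ge3$, since (a) fails when $\lambda_2/\lambda_3$ is large. Adding isotropic noise to the data removes this obstacle, because it flattens the spectrum and preserves the eigenvectors. We do so deterministically. For any $X\ne0$, put

$$\widetilde X=[\,X,\ \delta I_m\,],\qquad \delta^2=2\|X\|^2,$$

so that $\widetilde X\widetilde X^T=C+\delta^2I$. The matrix $S$ now has $N+m$ columns.

**Corollary 2.** *For every $X\neq0$, both of the following errors are exact for $\widetilde X$:*

- *the two-term error (3) with $y_j^2=(j-1)/(n^2-j+1)$;*
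- *the error with the masks (4), where $c_l=2^{L-l}/n^2$ for $l\ge1$ and $c_0=1-(2^L-1)/n^2$.*

*At every minimizer, $a_j\parallel\varphi_j$ for orthonormal eigenvectors $\varphi_j$ of $C$ with eigenvalues $\lambda_1,\dots,\lambda_n$, and the first $N$ entries of $s_j$ form a nonzero scalar multiple of $X^T\varphi_j$.*

*For the two-term error, part 2 of Theorem 2 applies. Moreover, $\Omega$ contains every pair obtained by one E-step from a matrix $A$ with orthonormal columns.*

*Proof.* Both errors have drop rates $\omega_j=(j-1)/n^2$. The eigenvalues are $\tilde\lambda_j=\lambda_j+\delta^2$, and $\lambda_j\le\delta^2/j$. Hence (a) follows from

$$(1+1/j)(j-1)(n^2-j+1)\le j(n^2-j).$$

This inequality is equivalent to $j^2+j-1\le n^2$, which holds for $j<n$. Since $\sum_j\omega_j<\frac12$, we have

$$\sum_j\tilde\lambda_j\omega_j<\delta^2/2+\|X\|^2=\delta^2\le\tilde\lambda_n,$$

which is (b). Theorem 1 gives exactness, with $s_j\parallel\widetilde X^T\varphi_j$.

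If $A^TA=I$, the E-step gives

$$\mathcal J_\pm=\|\widetilde X\|^2-\sum_j(1-\omega_j)\,a_j^T(C+\delta^2I)a_j<\|\widetilde X\|^2-\big(n-\tfrac12\big)\delta^2\le\|\widetilde X\|^2-\sum_{j<n}\tilde\lambda_j .$$

The pair therefore lies in $\Omega$. ∎

## 7 Conclusions

We have extended the ISE theorem to arbitrary masks and reduced the number of squared errors from $n$ to two, or to $\lceil\log_2n\rceil+1$ for 0/1 masks. Both numbers are optimal, and both are attained without tuning on padded data.

The gain is in the number of reconstructions that the objective compares. For linear models the $n$-term ISE can already be evaluated cheaply through Gram matrices [10,14], and we claim no faster eigensolver. We have not treated convergence rates, the stationary points of the two-term error outside $\Omega$, or the local minima for the masks (4).

## Appendix A: Proof of Main Theorem

We use three standard facts [6]. Singular values $\sigma_j(\cdot)$ are in decreasing order.

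- **(F1)** For square matrices, $|\operatorname{tr}(M_1\cdots M_r)|\le\sum_j\sigma_j(M_1)\cdots\sigma_j(M_r)$. Likewise $\langle M,P\rangle\le\sum_j\sigma_j(M)\sigma_j(P)$ for rectangular matrices.
- **(F2)** (Eckart–Young) If $\operatorname{rank}P\le r$, then $\|M-P\|^2\ge\sum_{j>r}\sigma_j(M)^2$. Equality holds exactly when $P$ is the sum of the first $r$ terms of an SVD of $M$.
- **(F3)** (Interlacing) Let a symmetric matrix have eigenvalues $\alpha_1\ge\dots\ge\alpha_q$. The $j$th largest eigenvalue of its compression to an $r$-dimensional subspace lies in $[\alpha_{j+q-r},\alpha_j]$.

The first lemma turns inequalities between products into an inequality between weighted sums.

**Lemma 1.** *Let $\ell_1\ge\dots\ge\ell_n>0$ and $\omega,w\in[0,1)^n$. Put $\mu_0=0$ and $\mu_j=\ell_j\omega_j(1-\omega_j)$. Assume that $\mu_j$ is nondecreasing, that $b:=\sum_j\ell_j\omega_j<\ell_n$, and that*

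$$\prod_{j\ge l}\frac{w_j}{1-w_j}\ \ge\ \prod_{j\ge l}\frac{\omega_j}{1-\omega_j}\qquad\text{whenever }\mu_l>\mu_{l-1}. \tag{5}$$

*Then $\sum_j\ell_jw_j\ge b$, with equality only if $w=\omega$.*

*Proof.* The case $\omega=0$ is clear. Otherwise $J=\{j:\omega_j>0\}$ is a final segment of the indices. Put

$$\Phi(x)=\sum_{j\in J}\mu_j\log\frac{x_j}{1-x_j},\qquad \Delta=\Big\{x\in(0,\infty)^J:\ \sum_{j\in J}\ell_jx_j=b\Big\}.$$

Every $x\in\Delta$ has $\sum_jx_j<1$, because $b<\ell_n$. We claim that $\omega$ is the unique maximizer of $\Phi$ on $\Delta$.

Let $x\in\Delta$ with $x\ne\omega$, and put $u_j=\ell_j(x_j-\omega_j)$, so that $\sum_ju_j=0$. Then

$$\nabla\Phi(x)\cdot(x-\omega)=\sum_ju_j\Big(\frac{\omega_j(1-\omega_j)}{x_j(1-x_j)}-1\Big)=-\sum_j\theta_ju_j^2,\qquad\theta_j=\frac{1-\omega_j-x_j}{\ell_jx_j(1-x_j)} .$$

We show that $\sum_j\theta_ju_j^2>0$. This is clear if all $\theta_j$ are positive, so suppose $\theta_k\le0$, and put $\eta=(\omega_k+x_k-1)/x_k\ge0$. For $j\ne k$ we have $\omega_j<1-\omega_k$ and $1-x_j>x_k$. Hence

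$$\frac{1-\omega_j-x_j}{1-x_j}=1-\frac{\omega_j}{1-x_j}>1-\frac{1-\omega_k}{x_k}=\eta ,$$

and in particular $\theta_j>0$. Some $u_j$ with $j\ne k$ is nonzero, which settles the case $\theta_k=0$. If $\theta_k<0$, then

$$\sum_{j\ne k}\frac1{\theta_j}<\frac{b-\ell_kx_k}{\eta}<\frac{\ell_k(1-x_k)}{\eta}=\frac1{|\theta_k|}.$$

The Cauchy–Schwarz inequality applied to $u_k=-\sum_{j\ne k}u_j$ now gives $|\theta_k|u_k^2<\sum_{j\ne k}\theta_ju_j^2$. Thus $\Phi$ strictly decreases along every segment in $\Delta$ that starts at $\omega$, and the claim follows.

Now suppose $\sum_j\ell_jw_j\le b$. By (5), $w_j>0$ on $J$. Take logarithms in (5), multiply by $\mu_l-\mu_{l-1}$ and sum, to obtain $\Phi(w)\ge\Phi(\omega)$. If $\sum_{j\in J}\ell_jw_j<b$, raising one coordinate would give a point of $\Delta$ where $\Phi>\Phi(\omega)$, which is impossible. So the restriction of $w$ to $J$ lies in $\Delta$, and it equals that of $\omega$. The remaining coordinates of $w$ must then vanish. ∎

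The second lemma is a triangular form of Oppenheim's determinant inequality [11]. For a single matrix it is the step behind Weyl's inequalities [15]. We say that an upper triangular matrix *splits at $l$* if its $(j,k)$ entries vanish for all $j<l\le k$.

**Lemma 2.** *Let $B_1,\dots,B_q$ be upper triangular, and let $H$ be the principal submatrix of $\sum_iB_i^TB_i$ on the indices $l,\dots,n$. Then*

$$\det H\ge\prod_{j\ge l}\sum_i(B_i)_{jj}^2.$$

*If equality holds and the right side is positive, then every $B_i$ splits at $l$.*

*Proof.* Partition the matrices into blocks at $l$. Then

$$H=H'+\sum_i(B_i^{12})^TB_i^{12},\qquad H'=\sum_i(B_i^{22})^TB_i^{22}.$$

Stack the matrices $B_i^{22}$ vertically. The columns before column $j$ vanish in the rows containing the entries $(B_i)_{jj}$. So the squared distance from column $j$ to their span is at least $\sum_i(B_i)_{jj}^2$. The Gram determinant $\det H'$ is the product of these squared distances.

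Finally, $\det H\ge\det H'$. When $H'\succ0$, this is strict unless all $B_i^{12}=0$. ∎

**Proof of Main Theorem.** Absorb $\bar d_j$ into $s_j$, so that $W_j=a_js_j^T$. Put $\gamma_l=\nu_l-\nu_{l-1}\ge0$ and $N_l=I-I_{l-1}$, where $\nu_0=0$ and $I_0=0$. Write $E=\sum_iy^{(i)}y^{(i)T}$ and $Y_i=\operatorname{diag}(y^{(i)})$. Then (2) becomes

$$\mathcal J=\|X\|^2-2\langle X,AS\rangle+\sum_l\gamma_l\|AN_lS\|^2+\sum_i\|AY_iS\|^2 .$$

Also $\mathcal J^*=\|X\|^2-\sum_j\ell_j(1-\omega_j)$. It suffices to show that any pair with $\mathcal J(A,S)\le\mathcal J^*$ is principal. Fix such a pair.

*Step 1: $AS$ has rank $n$.* Let $p_j=\sigma_j(AS)$. Since $AN_lS$ differs from $AS$ by a matrix of rank at most $l-1$, (F2) gives $\|AN_lS\|^2\ge\sum_{j\ge l}p_j^2$. Together with (F1), this yields

$$\mathcal J\ge\|X\|^2+\sum_{j\le n}(\nu_jp_j^2-2\sigma_jp_j).$$

If $p_n=0$, the right side is at least $\|X\|^2-\sum_{j<n}\ell_j$. This exceeds $\mathcal J^*$ by (b).

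*Step 2: the lower bound.* Write $A=UR$, with $U^TU=I$ and $R$ upper triangular and invertible. Put

$$T=RS,\qquad C_U=U^TCU,\qquad B_i=RY_iR^{-1},\qquad V=\operatorname{diag}(\nu_j),$$

$$Z_\nu=\sum_l\gamma_l(RN_lR^{-1})^T(RN_lR^{-1}),\qquad Z_E=\sum_iB_i^TB_i,\qquad Z=Z_\nu+Z_E .$$

In blocks at $l$,

$$RN_lR^{-1}=\begin{bmatrix}0&R_{12}R_{22}^{-1}\\0&I\end{bmatrix}.$$

Hence $Z_\nu\succeq V$, with equality only if $R$ splits at every $l\geq2$ for which $\gamma_l>0$. Moreover,

$$\mathcal J=\|X\|^2-2\langle U^TX,T\rangle+\operatorname{tr}(T^TZT)\ \ge\ \|X\|^2-\operatorname{tr}(C_UZ^{-1}), \tag{6}$$

with equality only if $T=Z^{-1}U^TX$.

Let $\zeta_1\le\dots\le\zeta_n$ be the eigenvalues of $Z'=V^{-1/2}Z_EV^{-1/2}$, and put $w_j=\zeta_j/(1+\zeta_j)$. Each $B_i$ is upper triangular with diagonal $y^{(i)}$. By (F3) and Lemma 2, for every $l$,

$$\prod_{j\ge l}\zeta_j\ \ge\ \det\,(Z'_{jk})_{j,k\ge l}\ \ge\ \prod_{j\ge l}\frac{E_{jj}}{\nu_j}=\prod_{j\ge l}\frac{\omega_j}{1-\omega_j}. \tag{7}$$

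This is (5). By (F3) we also have $\sigma_j(C_U)\le\lambda_j$. Using in turn $Z_\nu\succeq V$, (F1) and Lemma 1, we obtain

$$\operatorname{tr}(C_UZ^{-1})\le\operatorname{tr}\big(C_UV^{-1/2}(I+Z')^{-1}V^{-1/2}\big)\le\sum_j\ell_j(1-w_j)\le\sum_j\ell_j(1-\omega_j). \tag{8}$$

Since $\mathcal J\le\mathcal J^*$, equality holds in (6) and throughout (8).

*Step 3: $R$ is diagonal.* The matrix $T=Z^{-1}U^TX$ has rank $n$, so $C_U\succ0$. The first equality in (8) therefore forces $Z_\nu=V$. The last forces $w=\omega$, so equality holds throughout (7).

By (b), $\sum_j\omega_j<1$. By (a), $\omega_j(1-\omega_j)$ is nondecreasing. Together these show that $\omega_j$ is nondecreasing, and hence so is $E_{jj}=\nu_j\omega_j/(1-\omega_j)$.

Fix $l\ge2$. If $\gamma_l>0$, then $R$ splits at $l$ because $Z_\nu=V$. If $\gamma_l=0$, then $K_{l-1,l-1}<K_{ll}$ gives $E_{jj}<E_{kk}$ for all $j<l\le k$. The right side of (7) is then positive, so every $B_i$ splits at $l$ by Lemma 2.

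In this case put $F=R_{11}^{-1}R_{12}$. The upper right block of the identity $B_iR=RY_i$ reads

$$F_{jk}\big(y^{(i)}_j-y^{(i)}_k\big)=0\qquad\text{for all } i \text{ and all } j<l\le k.$$

Since $E_{jj}\ne E_{kk}$, some $i$ has $y^{(i)}_j\ne y^{(i)}_k$. Hence $F=0$. Thus $R$ splits at every $l$, so it is diagonal.

*Step 4: the directions.* Now $Z=\operatorname{diag}(K_{jj})$ and $W_j=u_ju_j^TX/K_{jj}$, where the $u_j$ are the columns of $U$. Equality in (8) says

$$\sum_j\frac{u_j^TCu_j}{K_{jj}}=\sum_j\frac{\lambda_j}{K_{jj}}.$$

The numbers $1/K_{jj}$ are positive and strictly decreasing, and $\sum_{j\le l}u_j^TCu_j\le\sum_{j\le l}\lambda_j$ by (F3). Summation by parts forces equality for every $l$. Induction on $j$ gives $Cu_j=\lambda_ju_j$. With $\varphi_j=u_j$ and $\xi_j=X^Tu_j/\sigma_j$, the pair is principal. ∎

## Appendix B: Proof of Theorem 2

For two terms, $K=\mathbf 1\mathbf 1^T+yy^T$ with $y_j^2=\omega_j/(1-\omega_j)$, so the $y_j$ are distinct. After absorbing $\bar d_j$ into $s_j$, we have $\mathcal J=\|X-AS\|^2+\|AYS\|^2$.

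Write $A=UR$, with $U^TU=I$ and $R$ invertible but not necessarily triangular. Put $B=RYR^{-1}$ and $T=RS$. Then $\mathcal J=\|X-UT\|^2+\|BT\|^2$, and

$$\min_T\mathcal J=\|X\|^2-f(U,B),\qquad f(U,B)=\operatorname{tr}\big(U^TCU\,(I+B^TB)^{-1}\big).$$

Every real matrix $B$ with eigenvalues $y_1,\dots,y_n$ arises in this way. Let $\zeta_1\le\dots\le\zeta_n$ be the eigenvalues of $B^TB$, and put $w_j=\zeta_j/(1+\zeta_j)$.

**Part 1, sufficiency.** Increase $\lambda_n$ by a small $\varepsilon>0$, keeping the singular vectors fixed. Then (a) and (b) hold, so $\mathcal J\ge\mathcal J^*$ for the perturbed data by Theorem 1. Let $\varepsilon\to0$.

**Part 1, necessity.** For a given $B$, a suitable $U$ gives $f=\sum_j\lambda_j(1-w_j)$. So if the principal pairs are minimizers, then

$$\sum_j\lambda_jw_j\ge\sum_j\lambda_j\omega_j\qquad\text{for every }B\text{ with eigenvalues }y_1,\dots,y_n. \tag{9}$$

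First take $B=Y+te_je_{j+1}^T$, where $y_j\ne0$ and $t$ is small. This replaces the eigenvalues $y_j^2,\ y_{j+1}^2$ of $B^TB$ by $y_j^2e^{-s},\ y_{j+1}^2e^{s}$, with $s>0$ small. Differentiating (9) at $s=0$ gives

$$\lambda_j\omega_j(1-\omega_j)\le\lambda_{j+1}\omega_{j+1}(1-\omega_{j+1}).$$

When $y_j=0$ this inequality is trivial. Hence (a) holds.

Next suppose $y_1\ne0$, and take $B^{-1}=Y^{-1}+t\sum_{j<n}e_je_{j+1}^T$. As $t\to\infty$, $n-1$ singular values of $B^{-1}$ tend to infinity. So $w_1,\dots,w_{n-1}\to0$, and (9) gives $\sum_j\lambda_j\omega_j\le\lambda_n$. If $y_1=0$, apply the same construction to the indices $2,\dots,n$.

**Part 2, stationary points.** Let $(A,S)\in\Omega$ be stationary with positive semidefinite Hessian. By (F2), $AS$ has rank $n$. Stationarity in $S$ means that $T$ is optimal.

The eigenvalues of $B$ are simple. So every smooth curve $(U(t),B(t))$ through $(U,B)$, with $U(t)^TU(t)=I$ and $B(t)$ similar to $Y$, lifts to a smooth curve through $(A,S)$ on which $T$ stays optimal. Along each such curve we therefore have $f'(0)=0$ and $f''(0)\le0$.

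*Step 1: the columns of $U$.* We may replace $(U,R)$ by $(UO^T,OR)$ for any orthogonal $O$. Choose $O$ so that $B^TB=\operatorname{diag}(\zeta_j)$ and so that, within each group of equal $\zeta_j$, the block of $U^TCU$ is diagonal with nonincreasing entries. Then $f=\sum_j(1-w_j)u_j^TCu_j$, a function of Brockett's type [4].

Turning $u_j$ towards a unit vector $v$ orthogonal to the range of $U$ gives $v^TCu_j=0$ and $v^TCv\le u_j^TCu_j$. Rotating a pair $u_j,u_k$ with $w_j<w_k$ gives $u_j^TCu_k=0$ and $u_j^TCu_j\ge u_k^TCu_k$. It follows that $Cu_j=\lambda_ju_j$ for all $j$.

Membership in $\Omega$ now reads

$$\sum_j\lambda_jw_j<\lambda_n, \tag{10}$$

and in particular $\sum_jw_j<1$.

*Step 2: the block structure of $B$.* Put $\Theta=\operatorname{diag}(\lambda_j/(1+\zeta_j)^2)$ and $\hat\mu_j=\lambda_jw_j(1-w_j)$. Along $B(t)=e^{tF}Be^{-tF}$,

$$f'(0)=-2\operatorname{tr}\big(F(B\Theta B^T-\Theta B^TB)\big).$$

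This vanishes for all $F$, so $B\Theta B^T=\Theta B^TB=\operatorname{diag}(\hat\mu_j)$. Consequently

$$\operatorname{diag}(\hat\mu_j)\,B=B\Theta B^TB=B\operatorname{diag}(\hat\mu_j).$$

Thus $B$ is block diagonal with respect to the level sets of $\hat\mu$.

*Step 3: $\hat\mu_j$ is nondecreasing.* Suppose that $j<k$ and $\hat\mu_j>\hat\mu_k$. Then $z:=\zeta_j>0$. Since $w_j\le w_k$ and $w_j+w_k<1$, we must also have $g:=\lambda_j-\lambda_k>0$.

The indices $j$ and $k$ lie in different blocks. So $B(t)=B(I+te_je_k^T)$ is block triangular with the same diagonal blocks as $B$, and it has the same eigenvalues. Put $a=1+\zeta_j$ and $b=1+\zeta_k$. On the indices $j,k$, the matrix $I+B(t)^TB(t)$ equals

$$\begin{bmatrix}a&tz\\tz&b+t^2z\end{bmatrix},$$

with determinant $ab+t^2z$. Its other entries do not depend on $t$.

At the same time, replace $(u_j,u_k)$ by $(u_j\cos\theta-u_k\sin\theta,\ u_j\sin\theta+u_k\cos\theta)$. The quadratic part of $f$ in $(t,\theta)$, multiplied by $ab$, is

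$$z\Big(\frac{\lambda_jz}{a}-\frac{\lambda_k}{b}\Big)t^2-2gz\,t\theta-g(b-a)\theta^2 .$$

This form must be negative semidefinite. Its determinant is then nonnegative, which gives

$$gz\le(b-a)\Big(\frac{\lambda_k}{b}-\frac{\lambda_jz}{a}\Big).$$

Using $z=a-1$, this rearranges to $\lambda_j\zeta_j/a^2\le\lambda_k\zeta_k/b^2$. That is $\hat\mu_j\le\hat\mu_k$, a contradiction.

*Step 4: optimality.* Put $\hat\mu_0=0$. Whenever $\hat\mu_l>\hat\mu_{l-1}$, the indices $l,\dots,n$ form a diagonal block $B_{22}$ of $B$. Its eigenvalues are $n-l+1$ of the $y_j$, and $y_j^2$ is increasing. Hence

$$\prod_{j\ge l}\zeta_j=(\det B_{22})^2\le\prod_{j\ge l}y_j^2 .$$

By (10) and Step 3, Lemma 1 applies with $w$ and $\omega$ interchanged. It gives $\sum_j\lambda_j\omega_j\ge\sum_j\lambda_jw_j$, that is, $\mathcal J(A,S)\le\mathcal J^*$. By Theorem 1 the pair is principal.

**Part 2, gradient flow.** Along a trajectory starting in $\Omega$ we have $\mathcal J\le\sum_{j\ge n}\lambda_j-\varepsilon$ for some $\varepsilon>0$. By (F1),

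$$(\sigma_n-\sigma_n(T))^2\le\lambda_n-\varepsilon .$$

So $T$ is bounded and $\sigma_n(T)$ is bounded away from zero. Since $\|BT\|^2\le\mathcal J$, the matrix $B$ is bounded. Hence so are the matrices

$$W_j=U\prod_{k\ne j}\frac{B-y_kI}{y_j-y_k}\,T .$$

The error is invariant under $(a_j,s_j)\mapsto(ta_j,s_j/t)$, so the flow conserves $\|a_j\|^2-\|s_j\|^2$. The trajectory is therefore bounded.

A bounded gradient trajectory of an analytic function converges to a stationary point [8]. For a smooth gradient flow that exists for all positive times, the initial points converging to stationary points with a negative Hessian eigenvalue form a null set [2]. Applying these two results on the open, forward invariant set $\Omega$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

We first compare the defects of a left projection and a right projection. We then argue by induction on the number of binary digits.

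**Lemma 3.** *Let $M$ be an invertible $n\times n$ matrix with squared singular values $\lambda_1\ge\dots\ge\lambda_n$, where $\lambda_1\le\kappa\lambda_n$. Let $F$ and $G$ be orthogonal projections of ranks $n-h$ and $h$, where $1\le h<n$. Put*

$$\alpha=\sum_{j\le h}\lambda_j-\|MG\|^2,\qquad\beta=\|FM\|^2-\sum_{j>h}\lambda_j,\qquad\gamma=\|FMG\|^2 .$$

*Then $\alpha\le2\kappa(\beta+\gamma)$.*

*Proof.* Let $G_0$ be the orthogonal projection onto $\ker(FM)$, which has dimension $h$, and put $G_1=I-G_0$. List the nonzero squared singular values of $MG_0$ in decreasing order as $x_1,\dots,x_h$, and those of $FM$ as $x_{h+1},\dots,x_n$. By (F3), $x_j\le\lambda_j$ for $j\le h$, and $x_j\ge\lambda_j$ for $j>h$.

Since $FMG_0=0$, the matrix $M$ is block triangular in orthonormal bases adapted to $F$ and $G_0$. So $\prod_jx_j=\prod_j\lambda_j$. Therefore

$$\sum_{j\le h}(\lambda_j-x_j)\le\lambda_1\sum_{j\le h}\log\frac{\lambda_j}{x_j}=\lambda_1\sum_{j>h}\log\frac{x_j}{\lambda_j}\le\kappa\beta ,$$

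and hence

$$\|(I-F)MG_1\|^2=\|M\|^2-\|MG_0\|^2-\|FM\|^2\le(\kappa-1)\beta .$$

Next, $\gamma=\|FMG_1G\|^2\ge\lambda_n\|G_1G\|^2$, and

$$\|G_1G\|^2=h-\operatorname{tr}(G_0G)=\|G_0(I-G)\|^2.$$

Insert $G_1+G_0=I$ after $M$ and use the triangle inequality. This gives

$$\|(I-F)M(I-G)\|^2\le\Big(\sqrt{(\kappa-1)\beta}+\sqrt{\kappa\gamma}\Big)^2\le(2\kappa-1)(\beta+\gamma).$$

Finally, splitting $\|M\|^2$ into its four blocks shows that $\alpha=\beta-\gamma+\|(I-F)M(I-G)\|^2$. The lemma follows. ∎

**Lemma 4.** *Let $c_1,c_2,\dots$ be positive numbers with $c_l\ge4\kappa c_{l+1}$, and let $1\le n\le2^L$. Let $M$ have rank $n$, with nonzero squared singular values $\lambda_1\ge\dots\ge\lambda_n$ satisfying $\lambda_1\le\kappa\lambda_n$. Let $V_1,\dots,V_n$ have rank at most one. Using $L$ binary digits, and $z_0\equiv0$, put*

$$R_l=M-\sum_{j:\,z_l(j)=0}V_j .$$

*Then*

$$2c_1\|R_0\|^2+\sum_{l=1}^Lc_l\|R_l\|^2\ \ge\ \sum_{l=1}^Lc_l\sum_jz_l(j)\lambda_j . \tag{11}$$

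*Proof.* We use induction on $L$. The case $L=0$ is trivial. Put $h=2^{L-1}$. If $n\le h$, then $z_1\equiv0$, and (11) follows from the induction hypothesis with the coefficients $c_2,c_3,\dots$.

Now let $n>h$. Projecting every $V_j$ onto the column and row spaces of $M$ does not increase any $\|R_l\|$. So we may assume that $M$ is $n\times n$ and invertible. By counting dimensions, there are orthogonal projections $F$ and $G$, of ranks $n-h$ and $h$, such that

$$FV_j=0\quad(j\le h),\qquad V_jG=0\quad(j>h).$$

Define $\alpha,\beta,\gamma$ as in Lemma 3. Since $FR_lG=FMG$ for every $l$, and $FR_1=FM$, we have

$$\|R_l\|^2\ge\|FR_l\|^2+\|R_lG\|^2-\gamma,\qquad\|R_0\|^2\ge\gamma,\qquad\|R_1\|^2\ge\|FM\|^2. \tag{12}$$

List the nonzero squared singular values of $MG$ in decreasing order as $x_1,\dots,x_h$, and those of $FM$ as $x_{h+1},\dots,x_n$. By (F3), all of them lie in $[\lambda_n,\lambda_1]$. Moreover $x_j\le\lambda_j$ for $j\le h$, and $x_j\ge\lambda_j$ for $j>h$.

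The induction hypothesis, with the coefficients $c_2,c_3,\dots$ and the digits $z_2,\dots,z_L$, therefore applies twice. It applies to $MG$ with the matrices $V_jG$, $j\le h$, and to $FM$ with the matrices $FV_j$, $j>h$. Put

$$\bar c=\sum_{l=2}^Lc_l,\qquad \pi_j=\sum_{l=2}^Lc_lz_l(j)\in[0,\bar c].$$

The first inequality of (12) then gives

$$2c_2\|R_0\|^2+\sum_{l=2}^Lc_l\|R_l\|^2\ \ge\ \sum_j\pi_jx_j-(2c_2+\bar c)\gamma\ \ge\ \sum_j\pi_j\lambda_j-\bar c\,\alpha-(2c_2+\bar c)\gamma .$$

Add $(2c_1-2c_2)\|R_0\|^2+c_1\|R_1\|^2$, and use the rest of (12) together with Lemma 3. The left side of (11) minus its right side is then at least

$$(c_1-2\kappa\bar c)\,\beta+\big(2c_1-4c_2-(1+2\kappa)\bar c\big)\,\gamma .$$

Both coefficients are nonnegative, because $\kappa\ge1$, $c_2\le c_1/4$ and $\bar c\le c_1/(4\kappa-1)$. ∎

**Proof of part 1.** For 0/1 masks $K_{jj}=1/\bar d_j$, so a pair is principal when $a_js_j^T=\sigma_j\varphi_j\xi_j^T$ for all $j$. Put $\tau=\sum_{j>n}\lambda_j$ and $\mathcal E_l=\|X-AD_lS\|^2$. At a principal pair, $\mathcal E_l$ equals

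$$\mathcal E_l^*=\tau+\sum_jz_l(j)\lambda_j .$$

Given any $(A,S)$, choose $U\in\mathbb R^{m\times n}$ with orthonormal columns whose span contains the columns of $A$. By (F3), the eigenvalues of $U^TCU$ are at most $\lambda_1,\dots,\lambda_n$ respectively. So there is a matrix $H$ such that $U^TCU+HH^T$ has the eigenvalues $\lambda_1,\dots,\lambda_n$. Put

$$M=[\,U^TX,\ H\,],\qquad V_j=[\,U^Ta_js_j^T,\ 0\,].$$

Then $\mathcal E_l=\tau+\|R_l\|^2$ for every $l$. Extend the sequence $c_l$ geometrically beyond $L$. Since $c_0>2c_1$, Lemma 4 gives

$$\sum_{l=0}^Lc_l(\mathcal E_l-\mathcal E_l^*)\ge0 . \tag{13}$$

Thus the principal pairs are minimizers.

Conversely, let $(A,S)$ be a minimizer. The left side of (13) is a linear function of $(c_0,\dots,c_L)$. It is nonnegative on the open cone of positive coefficients satisfying the hypotheses, and it vanishes at one point of that cone. So it vanishes identically, and $\mathcal E_l=\mathcal E_l^*$ for every $l$.

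Call a maximal set of indices sharing their first $l$ digits a *block of level $l$*. We show by induction on $l$ that some SVD of $X$ satisfies

$$\sum_{j\in b}a_js_j^T=X_b:=\sum_{j\in b}\sigma_j\varphi_j\xi_j^T\qquad\text{for every block }b\text{ of level }l .$$

For $l=0$ this follows from $\mathcal E_0=\tau$ and (F2).

Assume it at level $l$. The matrix $X_b$ has rank $|b|$ and is a sum of $|b|$ matrices $a_js_j^T$. So each of these has its column and row spaces inside those of $X_b$. Let $b_0=\{j\in b:z_{l+1}(j)=0\}$, which is an initial segment of $b$. Then

$$\mathcal E_{l+1}=\tau+\sum_b\Big\|X_b-\sum_{j\in b_0}a_js_j^T\Big\|^2 .$$

By (F2), the equality $\mathcal E_{l+1}=\mathcal E_{l+1}^*$ forces each inner sum to be a truncated SVD of $X_b$. Choosing the singular vectors within each block accordingly gives the statement at level $l+1$. At level $L$ the blocks are singletons, so the pair is principal.

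**Proof of part 2.** Let $\mathcal J$ be exact with $p$ terms, and put $P_j=\{i:d_{ij}=1\}$. Fix a principal pair and indices $j<k$.

If $P_j=P_k$, exchanging the factors $j$ and $k$ gives a minimizer that is not principal.

If $P_j\cap P_k=\emptyset$, then $K_{jk}=0$. Replace $W_k$ by $(\sigma_j/K_{kk})\varphi_j\xi_j^T$. This creates no cross term in (2), and it lowers $\mathcal J$ by $(\lambda_j-\lambda_k)/K_{kk}>0$.

Both cases contradict exactness. Hence $P_1,\dots,P_n$ are distinct subsets of $\{1,\dots,p\}$, and no two are complementary. There are $2^{p-1}$ complementary pairs of subsets, so $n\le2^{p-1}$, that is, $p\ge L+1$. ∎
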